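# Constructing the Cheapest Markov Tree for a Triangulated Graphical Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Almond and Kong built a junction tree that gives each clique of a triangulated graph as few links as possible, among trees made of cliques and their intersections. We optimize over *all* Markov trees, with arbitrary and possibly repeated nodes, and we count arithmetic operations. Throughout, the graph is triangulated, every clique carries a table, and messages are computed without division. Let $d$ be the largest number of separators and potential domains properly contained in one clique. (1) A single junction tree minimizes both additions and multiplications, for an inward pass and for full propagation. We construct it in time $3^d$ times a polynomial. Every tree in the earlier class can cost $d/3$ times as much. (2) A randomized procedure comes within an expected factor $O(\log^2 d)$ of the least total cost in quasi-polynomial time. (3) Exact optimization is NP-hard even for binary variables and tables of polynomial size.

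Key Words: *Graphical Model, Markov Tree, Junction Tree, Fusion and Propagation, Steiner Tree.*

## 1. Introduction and Background

Pedigree analysis (Cannings *et al.*[1978]) and probabilistic expert systems (Lauritzen and Spiegelhalter[1988]) both need marginals of a product of tables. The usual method triangulates the graph of the model, arranges sets of variables in a Markov tree, and passes messages along the links. One triangulated graph admits many trees, and their costs can differ greatly.

Almond and Kong[1991] considered trees whose nodes are the cliques and intersections of pairs of cliques. They constructed one in which every clique has the minimum number of links. Jensen and Jensen[1994] showed how to minimize a cost that is additive over links, when the nodes are the cliques and separators. Shenoy[1996] observed that nodes of another kind, unions of smaller nodes, save further work. He inserted them greedily, without a guarantee of optimality. Exact searches over orders of combination (see Pfeifer *et al.*[2014]) allow such nodes, but their worst-case time is exponential in the total number of tables.

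This paper removes the restriction on the nodes. For a triangulated graph with a table on every clique, we construct a tree that is cheapest among all Markov trees under the operation counts of Section 2.2. The time is exponential only in the number of separators and potential domains inside a single clique. In particular, it is polynomial when the cliques have bounded size. Section 3 gives the construction. Section 4 treats cliques containing many such sets, where we give an approximation and prove that the problem is hard.

## 2. Background

### 2.1 Models and Markov Trees

Let $\mathcal V$ index $n$ variables with finite outcome spaces $\Omega_i$, where $|\Omega_i|\ge2$. The *size* of $U\subseteq\mathcal V$ is $w(U)=\prod_{i\in U}|\Omega_i|$. Removing a variable from a set at least halves its size.

Let $\mathcal G$ be a triangulated graph on $\mathcal V$. A set, possibly empty, is *complete* if its vertices are pairwise adjacent. A *clique* is a maximal complete set. The model has a potential $\psi_I$ for each $I\in\triangle$, where $\triangle$ is a family of at least two complete sets that includes every clique. Its other members allow for the augmented trees of Almond and Kong[1991]. Put $W=\sum_{I\in\triangle}w(I)$. The *input* consists of $\mathcal G$, $\triangle$ and the numbers $|\Omega_i|$, so it may be much shorter than $W$.

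A *Markov tree for $\triangle$* is a tree whose nodes are labeled by subsets of $\mathcal V$, such that the nodes containing any given variable are connected (the *separation property*). Each $\psi_I$ is held by one node labeled $I$. Labels may repeat and need not be complete. Leaves holding no potential are useless and are always deleted. A potential stored at a larger node can be moved to a new leaf, so trees from coarser triangulations are included. A *junction tree* is a Markov tree in which neighboring labels are nested.

We use the standard fact that $\mathcal G$ has at most $n$ cliques, which can be arranged in polynomial time into a *tree of cliques* with the separation property (Almond and Kong[1991], Section 3.1).

### 2.2 The Cost of Fusion and Propagation

Let $r(N)\ge2$ be the number of links at node $N$, plus one if $N$ holds a potential. Define

$$M(\mathcal T)=\sum_N (r(N)-2)\,w(N),\qquad D(\mathcal T)=\sum_N w(N)-\sum_{\text{links }NN'}w(N\cap N').\tag{2.1}$$

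Combining two tables at $N$ costs $w(N)$ multiplications. Summing a table from $N$ down to $N\cap N'$ costs $w(N)-w(N\cap N')$ additions.

An *inward pass* finds the unnormalized marginal on one set $I_0\in\triangle$. The node holding $\psi_{I_0}$ combines all its tables. Every other node combines $r(N)-1$ tables and sends one message.

In *full propagation*, each node forms the $r(N)$ products that omit one of its tables. Using prefix and suffix products, this takes $3(r(N)-2)$ combinations. The product omitting $\psi_I$ is then combined with $\psi_I$ to give the marginal on $I$. Every link carries a message each way, so the number of additions is

$$L(\mathcal T)=\sum_{\text{links }NN'}\bigl(w(N)+w(N')-2w(N\cap N')\bigr)=M(\mathcal T)+2D(\mathcal T)-W.\tag{2.2}$$

We call $L$ the *length* of the tree. A link between nested sets $U\subseteq U'$ has length $w(U')-w(U)$.

| | Multiplications | Additions | Total |
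|---|---|---|---|
| Inward pass | $M+w(I_0)$ | $D-w(I_0)$ | $M+D$ |
| Full propagation | $3M+W$ | $M+2D-W$ | $4M+2D$ |

*Table 1. Operation counts.*

For example, take binary variables and let $\triangle$ consist of the cliques $\{1,2,3,4\}$, $\{1,5\}$, $\{2,6\}$ and $\{3,7\}$. The Almond–Kong tree joins $\{1\}$, $\{2\}$ and $\{3\}$ directly to the large clique. Full propagation then takes 124 multiplications and 48 additions. The tree in Figure 1 takes 64 and 28.

```
{1,5}--{1}--{1,2}--{1,2,3}--{1,2,3,4}
              |       |
      {2,6}--{2}     {3}--{3,7}
```

*Figure 1. Two of the nodes are neither cliques nor intersections.*

## 3. Building a Markov Tree

### 3.1 Restricting the Nodes

A node containing nonadjacent variables could combine messages on behalf of several cliques at once. Lemma 2 in Appendix I shows that this never lowers the cost: every Markov tree can be replaced by one with complete labels and no larger $M$. The *final theorem* of Bertelè and Brioschi[1972] also exploits complete separators, but concerns only the largest node.

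Lemma 1 shows that all trees with complete labels have the same value of $D$, namely

$$D_0=\sum_{J\text{ complete}}\ \prod_{i\in J}(|\Omega_i|-1),$$

and that no tree has a smaller one. By (2.2), it remains to minimize length among trees with complete labels.

### 3.2 Requests and Plans

For a complete set $U$, consider the subgraph induced by the vertices outside $U$ that are adjacent to all of $U$. Its connected components are the *branches* of $U$, and $b(U)$ is their number. If $U'\supsetneq U$ is complete, then $U'\setminus U$ lies in a single branch. The cliques are the sets with $b(U)=0$. We call $U$ a *separator* if $b(U)\ge2$.

A set is *required* if it is a separator or belongs to $\triangle$. Every other complete set has exactly one branch. Let $d$ be the largest number of required sets properly contained in one clique. If each clique has at most $k$ variables, then $d<2^k$.

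A *request* is a pair $(U,\Gamma)$, where $U$ is required and $\Gamma$ is a branch of $U$. It records that $U$ must be joined to a larger set in the direction of $\Gamma$. The request is *visible* at a clique $C$ if $C$ contains $U$ and meets $\Gamma$. The set $Q_C$ of requests visible at $C$ has at most $d$ members.

A *bundle* is a rooted tree with at least one link, labeled by complete sets, such that:

- the root label $R$ is required;
- each child's label is contained in its parent's;
- each leaf represents a request $(U,\Gamma)$ and is labeled $U$, where $U\subsetneq R$ and $R\setminus U\subseteq\Gamma$.

A *plan* is a collection of bundles in which each request occurs exactly once. Its length is the sum of the lengths of its links. Let $L^*$ be the least length of a plan.

Lemmas 3b and 3c convert Markov trees with complete labels into plans, and plans into junction trees, without increasing length. The gain is that plans have no separation property to maintain, and each bundle lies within one clique.

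### 3.3 Building the Junction Tree

**Step 1.** Build and root a tree of cliques. List the required sets, the requests and the sets $Q_C$.

**Step 2.** For each clique $C$ and nonempty $X\subseteq Q_C$, let $\bigcup X$ be the union of the sets $U$ in the requests of $X$. Put $f(X)=0$ if $|X|=1$. Otherwise put

$$f(X)=w\Bigl(\bigcup X\Bigr)+\min_{\emptyset\ne Z\subsetneq X}\{f(Z)+f(X\setminus Z)\}.\tag{3.1}$$

**Step 3.** Put $g_C(\emptyset)=0$, and for nonempty $X\subseteq Q_C$ put

$$g_C(X)=\min_{Z,R}\{w(R)+f(Z)+g_C(X\setminus Z)\}.\tag{3.2}$$

Here $\emptyset\neq Z\subseteq X$, and $R\subseteq C$ is a required set properly containing the set of each request in $Z$.

**Step 4.** Process the cliques from the leaves to the root. At $C$, begin with $F_C=g_C$. For each child $C'$ in turn, replace $F_C$ by the function

$$X\longmapsto\min_{Z\subseteq X\cap Q_{C'}}\bigl\{F_C(X\setminus Z)+F_{C'}\bigl(Z\cup(Q_{C'}\setminus Q_C)\bigr)\bigr\}.\tag{3.3}$$

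**Step 5.** At the root clique $C$, trace back the choices attaining $F_C(Q_C)$ to obtain a plan. Convert it into a tree $\mathcal T^*$ by Lemma 3c.

**Theorem 1.** *Let $\mathcal G$ be triangulated, and let $\triangle$ be a family of at least two complete sets including every clique. Then:*

*(I) $\mathcal T^*$ is a junction tree for $\triangle$ with $O(n+|\triangle|)$ nodes. Its labels are distinct complete sets, each a union of required sets.*

*(II) Among all Markov trees for $\triangle$, it minimizes both $M$ and $D$. Hence it minimizes every entry of Table 1, for every choice of $I_0$.*

*(III) The minima are $D(\mathcal T^*)=D_0$ and $M(\mathcal T^*)=L^*+W-2D_0$.*

*(IV) The construction takes time $3^d$ times a polynomial in the input length.*

The proof is in Appendix I.

### 3.4 Remarks

The saving over cliques and intersections can be exponential in the number of variables in a clique. Let $p$ be even and let $C$ consist of $2p$ binary variables. Fix $p$ of them, and let $S_1,\dots,S_m$ be all their subsets of cardinality $p/2$. For each $j$, add a binary variable adjacent exactly to $S_j$. Take $\triangle$ to be the cliques, so that $d=m=\binom p{p/2}$.

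Suppose each clique occurs once and every other node is an intersection of two distinct cliques. Each $S_j$ lies in a neighbor of $C$, and no neighbor contains two of them. Thus $C$ has at least $m$ links, and $M+D\ge m4^p$. By Lemma 6a, the optimum is at most $(m-1)2^p+4^p+m2^{p/2}\le3\cdot4^p$. The trees of Almond and Kong and of Jensen and Jensen therefore need at least $d/3$ times the optimal number of operations for an inward pass.

Almond and Kong motivate their criterion by the cost $\sum_N\ell(N)^2w(N)$, where $\ell(N)$ counts links. Theorem 1 gives a tree within a factor 3 of the best Markov tree for this cost too. Move each potential to a new leaf, split nodes into copies having three links each, and suppress nodes with two links. This *binary form* (compare Shenoy[1996]) has the same $M$, and its quadratic cost is $W+9M$. Every Markov tree has quadratic cost at least $W+3M$, because $\ell^2\ge1+3(\ell-1)$ for every integer $\ell$.

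Recursion (3.1) follows the subset method of Dreyfus and Wagner[1971]. For a single table, the choice of intermediate marginals has been studied in databases, where its connection with Steiner trees is known (Sarawagi *et al.*[1996]; see also Chen and Narasayya[2005]).

## 4. Cliques Containing Many Required Sets

### 4.1 Approximate Construction

When $d$ is large, we can restrict attention to bundles with few levels, whose inner labels omit few variables from the root (Lemma 5a). This resembles the height reduction of Zelikovsky[1997], although here the levels are determined by table size. The remaining task is a group Steiner problem on a tree. We apply the rounding of Garg, Konjevod and Ravi[2000], analyzed in terms of depth as in Rothvoss[2011].

**Theorem 2.** *Under the assumptions of Theorem 1, suppose $d\ge2$ and each clique has at most $k$ variables. For every integer $h\ge1$, a randomized procedure builds a junction tree for which both totals in Table 1 are, in expectation, within a factor*

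$$O(h\,d^{1/h}\log d)$$

*of their minima over all Markov trees. Its time is polynomial in the input length and in*

$$\min\bigl\{(h+1)^k,\ (kh+1)^{\lceil\log_2d\rceil}\bigr\}.$$

Taking $h=\lceil\log_2d\rceil\le k$ gives the factor $O(\log^2d)$ in time $k^{O(\log d)}$ times a polynomial. This is quasi-polynomial in the input length, however large the tables are. Since $2^k\le W$, a constant $h$ gives the factor $O(d^\varepsilon)$, for any fixed $\varepsilon>0$, in time polynomial in $W$.

### 4.2 Limits on the Construction

Related ordering problems are known to be hard (Chen and Narasayya[2005], Xu *et al.*[2023]). Hardness persists when the graph is already triangulated.

**Theorem 3.** *Restrict attention to triangulated graphs with binary variables, with $\triangle$ the set of cliques.*

*(a) Minimizing $M$ is NP-hard, even when $W$ is bounded by a polynomial in $n$.*

*(b) Unless P = NP, no algorithm running in time polynomial in the input length approximates the least value of $M+D$ within a factor $o(\log d)$.*

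## 5. Extensions and Applications

The construction uses only table sizes. It therefore applies to max-product propagation, to nonserial dynamic programming, and to tables over any commutative semiring. Since both kinds of operation are minimized together, their relative prices do not affect the choice of tree.

Our comparison concerns the operations of Section 2.2. It does not cover methods that exploit structure inside a table, or that use division and subtraction, such as that of Pasteris[2013]. Nor do we choose the triangulation. The gap between $\log d$ in Theorem 3 and $\log^2d$ in Theorem 2 remains open.

## Appendix I. Proofs of Technical Lemmas

In a Markov tree, the nodes containing a set $J$ form an intersection of subtrees. They therefore form a subtree whenever there are any, and there are some whenever $J$ is complete.

**Lemma 1: Every Markov tree has $D\ge D_0$, with equality if its labels are complete.**

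Put $w'(J)=\prod_{i\in J}(|\Omega_i|-1)>0$, so that $w(U)=\sum_{J\subseteq U}w'(J)$. Substitute this into (2.1). The coefficient of $w'(J)$ is the number of nodes containing $J$ minus the number of links between them. This is 1 if some label contains $J$, and 0 otherwise. Every complete set lies in a label. If all labels are complete, no other set does. ∎

**Lemma 2: Every Markov tree can be replaced by one with complete labels and no larger $M$.**

Suppose nonadjacent variables $a,b$ share a label. We separate them without increasing $M$ and without bringing any new pair of variables together. Repeating this proves the lemma.

*Choosing a separator.* In a tree of cliques, take a shortest path from a clique containing $a$ to one containing $b$. Let $S$ have least cardinality among the intersections of consecutive cliques on this path. It contains neither $a$ nor $b$. By the separation property, $a$ and $b$ lie in different components $A$ and $B$ of $\mathcal G-S$.

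Let $C_A$ be the clique just before the first link with intersection $S$, and $C_B$ the clique just after the last. Each link before $C_A$ has an intersection containing a vertex outside $S$. Hence the nonempty set $C_A\setminus S$ lies in $A$. Similarly $\emptyset\ne C_B\setminus S\subseteq B$. Both cliques contain $S$.

*Finding the nodes to be split.* Put $Y=\mathcal V\setminus(A\cup S)$. In the given Markov tree, the nodes meeting $A$ form a subtree $\mathcal R_A$, because $A$ is connected and each edge of $\mathcal G$ lies in a label. Likewise, the nodes meeting $B$ form a subtree. Let $\mathcal R_Y$ be the component containing that subtree in the forest of nodes meeting $Y$.

Then $\mathcal H=\mathcal R_A\cap\mathcal R_Y$ is a subtree that includes every node containing both $a$ and $b$. No edge joins $A$ to $Y$, so no label in $\mathcal H$ is complete, and no node of $\mathcal H$ holds a potential. An outside neighbor of $\mathcal H$ cannot meet both $A$ and $Y$, since it would then belong to $\mathcal H$.

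The path from the node holding $\psi_{C_A}$ to $\mathcal H$ stays in $\mathcal R_A$. It enters at some node $p$, from a neighbor meeting $A$. The path from the node holding $\psi_{C_B}$ stays in $\mathcal R_Y$. It enters at some node $q$, from a neighbor not meeting $A$. The two entering links differ, so the path between these two clique nodes passes through $p$ and $q$. Thus $p$ and $q$, which may coincide, both contain $S$.

*Splitting.* Replace $\mathcal H$ by two copies. Delete $Y$ from the labels of the first copy $\mathcal H_1$, and delete $A$ from those of the second copy $\mathcal H_2$. Reattach each outside neighbor to the corresponding node of $\mathcal H_1$ if the neighbor meets $A$, and to that of $\mathcal H_2$ otherwise. Finally, link the copy $q_1\in\mathcal H_1$ to the copy $p_2\in\mathcal H_2$. The result is a tree.

For a variable in $A$, every link whose two ends contained it survives, with $\mathcal H_1$ in place of $\mathcal H$. The same holds for $Y$ and $\mathcal H_2$. A variable in $S$ occupies a subtree of each copy. These two subtrees are joined by $q_1p_2$, and its outside occurrences remain attached to them. So the separation property holds.

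The node $q_1$ has lost the link toward $C_B$, and $p_2$ has lost the link toward $C_A$. Hence no copy has more links than its original. Each copy also has at most half the size of its original. It follows that $\sum_N\max(r(N)-2,0)\,w(N)$ has not increased. Repeatedly deleting leaves without potentials cannot increase this sum, and afterwards the sum equals $M$. ∎

**Lemma 3a: In a tree of cliques, each separator $S$ is the intersection on at least $b(S)-1$ links, and the cliques at which a request is visible form a subtree.**

The cliques containing $S$ form a subtree. They fall into $b(S)$ nonempty classes according to the branch they meet. At least $b(S)-1$ links of the subtree join different classes, and each such link has intersection exactly $S$.

The cliques at which $(U,\Gamma)$ is visible are the union, over $v\in\Gamma$, of the subtrees containing $U\cup\{v\}$. For adjacent $v,v'\in\Gamma$, these subtrees share a clique. Since $\Gamma$ is connected, so is the union. ∎

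The separators can therefore be listed in polynomial time. If there are $c$ cliques, then

$$\sum_{S\text{ separator}}(b(S)-1)\le c-1.\tag{A.1}$$

Since $b(S)\le2(b(S)-1)$, there are at most $|\triangle|+2n$ requests. The intersection on a link has at most half the size of the child clique, which gives

$$\sum_{\text{requests }(U,\Gamma)}w(U)\le W+2\sum_S(b(S)-1)w(S)\le2W.\tag{A.2}$$

**Lemma 3b: A Markov tree with complete labels yields a plan of no greater length.**

Subdivide each link by the intersection of its ends. The length is unchanged, and neighbors are now nested. Let $U$ be a label or a separator, and let $\Gamma$ be a branch of $U$.

In the subtree of nodes containing $U$, some node meets $\Gamma$. Some other node does not: either one labeled $U$, or a clique meeting another branch. Hence this subtree has a link $NN'$ where $N'$ meets $\Gamma$ and $N$ does not. Nesting gives $N\subset N'$. Then $N\setminus U\subseteq N'\setminus U\subseteq\Gamma$, which forces $N=U$.

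Choose one such link for every pair $(U,\Gamma)$, and regard it as an arrow from the set $U$ to the set $N'$. Distinct pairs use distinct links.

From each request, follow the arrows until a required set is reached. A set that is not required has one branch, and hence exactly one outgoing arrow. These paths therefore form a forest, with the requests as leaves and required sets as roots. The root above $(U,\Gamma)$ contains the first set on its path after $U$, so it meets $\Gamma$. The forest is a plan, and it uses each chosen link at most once. ∎

**Lemma 3c: A plan can be converted in polynomial time into a junction tree for $\triangle$ with distinct complete labels and no greater length.**

Let $\mathcal N$ consist of the required sets and all labels of the plan, each taken once. For every $U\in\mathcal N$ and every branch $\Gamma$ of $U$, create one link as follows. If $U$ is required, start at the leaf $(U,\Gamma)$. Otherwise start at any occurrence of $U$. Climb until the label first changes, say to $U'$, and link $U$ to $U'$.

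The label does change, since the root label differs from $U$. Also $U'\setminus U\subseteq\Gamma$, by the definition of a bundle or because $U$ has only one branch. Distinct pairs use distinct links of the plan, so length does not increase.

We claim that the nodes containing a complete set $J$ induce a connected graph. Use downward induction on $|J|$. If $J$ is a clique, there is just one such node. Otherwise fix a branch $\Gamma$ of $J$. For each $v\in\Gamma$, the nodes containing $J\cup\{v\}$ are connected by induction, and those for adjacent $v,v'$ share a clique. So the nodes containing $J$ and meeting $\Gamma$ are connected. If $J\notin\mathcal N$, this is the only branch. If $J\in\mathcal N$, its node is linked to the part for each branch. This proves the claim.

Taking $J=\emptyset$ shows that the whole graph is connected. By (A.1), its number of links is

$$\sum_{U\in\mathcal N}b(U)=|\mathcal N|-c+\sum_S(b(S)-1)\le|\mathcal N|-1.$$

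It is therefore a tree. Taking $J$ to be a singleton gives the separation property. Finally, repeatedly delete leaves that hold no potential. ∎

**Lemma 4: Steps 1–5 find a shortest plan within the time stated in (IV).**

Let $\gamma(N)$ be the number of children of a node in a bundle with root $R$. Define the *price* of the bundle to be

$$w(R)+\sum_{N\text{ not a leaf}}(\gamma(N)-1)\,w(N).\tag{A.3}$$

Summing link lengths shows that price equals length plus the sizes of the leaves. All plans have the same leaves, so it suffices to minimize total price.

Split each bundle at its root, so that every root has one child. Replace each other inner node by $\gamma-1$ copies with two children each, suppressing it if $\gamma=1$. Then shrink each inner label below the root to the union of the leaves beneath it. None of these operations raises the price. For a given root $R$ and leaf set $Z$, the least price of a bundle in this form is $w(R)+f(Z)$, by (3.1).

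All requests in a bundle are visible at any clique containing its root. Conversely, if $(U,\Gamma)\in Q_C$ and $U\subsetneq R\subseteq C$, then $R\setminus U\subseteq\Gamma$. Hence $g_C(X)$ is the least price of serving exactly $X$ by bundles inside $C$. The problem is thus to assign each request to a clique at which it is visible, minimizing $\sum_Cg_C(X_C)$, where $X_C$ is the set assigned to $C$.

We claim that the final $F_C(X)$ is the least price of assigning, within the subtree rooted at $C$, the requests in $X$ together with all requests visible in that subtree but not at $C$. By Lemma 3a, a request visible both inside and outside the subtree of a child $C'$ belongs to $Q_C\cap Q_{C'}$. Every other request visible in the child's subtree must be assigned there. Equation (3.3) tries every choice of the shared requests assigned there. The claim follows by induction, so the root value is optimal.

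Each of (3.1)–(3.3) examines at most $3^d$ pairs $Z\subseteq X$ per clique or link, and (3.2) tries at most $d+1$ roots per pair. All numbers have polynomially many bits. ∎

**Proof of Theorem 1.** The plan found consists of binary bundles with at most $|\triangle|+2n$ leaves in all, so Lemma 3c gives (I). By Lemmas 3b, 3c and 4, $\mathcal T^*$ has length $L^*$, the minimum among trees with complete labels. Lemma 1 and (2.2) give (III), and show that $\mathcal T^*$ minimizes $M$ among those trees. Lemmas 1 and 2 then give (II). Lemma 4 gives (IV). ∎

For Theorem 2, put $\rho=d^{1/h}$ and $s=\lceil\log_2d\rceil$. A *short chain* is a sequence $R=U_0\supseteq U_1\supseteq\dots\supseteq U_j$ with $R$ required, $j\le h$ and $|R\setminus U_j|\le s$.

**Lemma 5a: There is a plan of length at most $3\rho(L^*+W)$ in which the labels above each leaf form a short chain.**

Start with a shortest plan. By (A.2), its price is at most $L^*+2W$. In a bundle with root $R$, give each non-leaf node $N$ the level

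$$\min\bigl\{h,\ \lfloor\log_\rho(w(R)/w(N))\rfloor\bigr\}.$$

A subset of $R$ of size greater than $w(R)/d$ omits fewer than $\log_2d$ variables. This applies to every label of level less than $h$.

If $N$ has level $h$ and its parent does not, enlarge its label as follows. Start from the parent's label and delete variables outside $N$ one at a time, stopping as soon as the size is at most $w(R)/d$. The new label omits at most $s$ variables of $R$.

Now contract every link between non-leaf nodes of equal level, keeping the upper label. Levels then strictly increase along paths, so the chains are short.

Contraction adds together the coefficients $\gamma-1$ in (A.3). A term of level less than $h$ grows by a factor at most $\rho$. The coefficients in a bundle sum to less than its number of leaves, so the terms of level $h$ total at most $w(R)/d$ per leaf. Charge this amount to a clique containing $R$. A clique is charged only for requests visible at it, so the charges total at most $W$. The new price, and hence the new length, is at most $\rho(L^*+2W)+W\le3\rho(L^*+W)$. ∎

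**Lemma 5b: Theorem 2 holds.**

Form a rooted tree whose nodes are the short chains. Join each chain $(R)$ to an artificial root by a link of length zero. Join each longer chain to its predecessor by a link of length $w(U_{j-1})-w(U_j)$. Below each chain, add a leaf for every request $(U,\Gamma)$ with $U\subseteq U_j$, $U\ne R$ and $R\setminus U\subseteq\Gamma$. Give its link length $w(U_j)-w(U)$.

This tree has depth at most $h+2$. A chain is determined by $R$, by $j$, and by the step at which each omitted variable is deleted. So each $R$ starts at most $(h+1)\min\{(h+1)^k,(kh+1)^s\}$ chains. A rooted subtree reaching a leaf of every request gives a plan of no greater length. By Lemma 5a, some such subtree has length at most $3\rho(L^*+W)$.

Solve the following linear program. Each link $e$ has a variable $y_e\in[0,1]$, no larger than that of its parent link. Each request sends a unit flow $z$ from the root to its own leaves, with $z_e\le y_e$. The objective is to minimize $\sum_ey_e\,\mathrm{length}(e)$, and the optimum is at most $3\rho(L^*+W)$.

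Discard links with $y_e=0$. Working from the root, keep each child link $e$ of a kept link $e^-$ independently with probability $y_e/y_{e^-}$. At the root, use $y_{e^-}=1$. Each link is kept with probability $y_e$, so the expected length equals the optimum of the program.

Fix a request, and let $Z=\sum z_e/y_e$, summed over its kept leaf links. Then $\mathbb EZ=1$. Two leaf links $e,e'$ whose root paths last share the link $a$ are both kept with probability $y_ey_{e'}/y_a$. If the paths share no link, the probability is $y_ey_{e'}$. Therefore

$$\mathbb EZ^2\le1+\sum_a z_a^2/y_a\le1+\sum_az_a\le h+3.$$

By the Cauchy–Schwarz inequality, the request is reached with probability at least $1/(h+3)$.

Take the union of $t=\lceil(h+3)\ln d\rceil$ independent trials. Each request is missed with probability at most $1/d$. Join each missed request directly to a fixed clique at which it is visible. The expected length of these repairs is at most $W$. Lemma 3c now gives a junction tree with expected length at most $3t\rho(L^*+W)+W$.

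By (2.2), $L+W=M+2D$, whose minimum over all Markov trees is $L^*+W$. Both totals in Table 1 are within a factor 4 of $M+2D$. This proves the ratio. The running time is polynomial in the input length and the number of chains. ∎

For Theorem 3, let $S_1,\dots,S_m$, with $m\ge2$, be distinct proper subsets of a set $C$ of binary variables. Make $C$ complete, and for each $j$ add a binary variable adjacent exactly to $S_j$. This graph is triangulated. With $\triangle$ its set of cliques, we have $d=m$ and $D_0=w(C)+\sum_jw(S_j)$.

A *merge tree* is a rooted binary tree with leaves $S_1,\dots,S_m$, in which each inner node is labeled by the union of the leaves below it. Its cost is the total size of its inner nodes.

**Lemma 6a: For this graph, the least value of $M$ equals the least cost of a merge tree.**

Given a merge tree, attach $C$ above the root and replace each leaf by its clique. This is a Markov tree whose $M$ equals the cost. Conversely, put any Markov tree in the binary form of Section 3.4 and root it at the leaf holding $\psi_C$. By the separation property, each inner node contains the sets $S_j$ of all cliques below it. ∎

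**Lemma 6b: Theorem 3(a) holds.**

Finding the size $\tau$ of a minimum vertex cover is NP-hard in graphs of maximum degree three (Garey *et al.*[1976]). Take such a graph with $\nu\ge2$ vertices, color it properly with four colors, and put $\beta=\lceil\log_2(4\nu)\rceil$.

Give the vertices binary words of length $10\beta$ at pairwise Hamming distance at least $\beta$. A greedy search finds them in polynomial time, since a ball of radius $\beta$ contains at most $2^{5\beta}$ words and $\nu\le2^\beta$.

Let $C$ consist of a block of $10\beta$ pairs of variables for each color, and one further block $Z$ of $\beta$ variables. The word of a vertex $v$ selects one variable from each pair in the block of its color. Let $K_v$ be $C$ with those variables removed. All the $K_v$ have the same size $\omega$. For an edge $e=uv$, put $S_e=(K_u\cap K_v)\setminus Z$. If $x\notin e$, then at most one end of $e$ has the color of $x$, so

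$$|S_e\setminus K_x|\ge\beta.\tag{A.4}$$

Let $f_1$ be the least merge cost for the sets $K_v$. Let $f_2$ be the least merge cost for the sets $K_v$ and $S_e$ together. We show that

$$\tau\omega\le f_2-f_1\le(\tau+\tfrac12)\,\omega.$$

For the upper bound, assign each edge to one of its ends in a minimum cover. At each cover vertex $v$, merge the assigned sets $S_e$. This takes at most two merges, each of size at most $\omega/(4\nu)$. Merge the result with the leaf $K_v$ in an optimal tree for $f_1$. That merge costs $\omega$ and changes no higher label.

For the lower bound, take an optimal tree for $f_2$ and consider its maximal subtrees having only leaves of the form $S_e$. Their parents are distinct, and each parent has some leaf $K_v$ below its other child. Choose one such $v$ for each parent. Deleting the subtrees and suppressing the parents leaves a merge tree for the $K_v$, after shrinking labels. So the sizes of the parents total at most $f_2-f_1$.

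If some parent has size at least $2^\beta\omega$, we are done, because $\tau\le2^\beta$. Otherwise (A.4) shows that the chosen vertices cover all edges. There are then at least $\tau$ parents, each of size at least $\omega$.

By Lemma 6a, two exact minimizations determine $\tau$. In both instances $|C|=81\beta$ and $n\ge\nu$, so $W$ is polynomial in $n$. ∎

**Lemma 6c: Theorem 3(b) holds.**

Let $E_1,\dots,E_m$ be distinct nonempty sets, and let $\tau$ be the least number of elements meeting all of them. This is set cover with a universe of size $m$. For each fixed $\varepsilon>0$, approximating $\tau$ within $(1-\varepsilon)\ln m$ is NP-hard (Dinur and Steurer[2014]).

Replace each element by a block of $\lceil\log_2(2m)\rceil$ binary variables. Let $C$ be the union of the blocks, and obtain $S_j$ by removing from $C$ the blocks of $E_j$. A union of sets $S_j$ either equals $C$, or omits a block and has size at most $w(C)/(2m)$.

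Suppose a merge tree has $z$ nodes labeled $C$. Removing them leaves $z+1$ subtrees, each omitting a block, so $\tau\le z+1$. Conversely, grouping the sets $S_j$ by the elements of an optimal solution gives a merge tree with $z\le\tau-1$. Since $w(C)\le D_0\le\frac32w(C)$, Lemma 6a and Theorem 1 give

$$\tau\le\frac{\min(M+D)}{w(C)}\le\tau+1.$$

As $d=m$, an $o(\log d)$ approximation to this minimum would approximate $\tau$ within $o(\log m)$. ∎
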